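# How Local Can Events Be? Limits of Discrete-Event Representations of Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete-event models explain population dynamics through events that each change a few state variables. Shen, Yang, Gao and Dong argued that their Langevin form represents essentially every uniformly elliptic diffusion, through a construction whose events change at most two populations. That construction fails in dimension three, and we determine how far it can be repaired. Consider diffusions in $\mathbb R^M$ with Lipschitz coefficients, bounded drift and covariance eigenvalues in $[1,\kappa]$. Let $\kappa^*$ be the threshold below which all of them can be represented, with arbitrary rates, by events that change at most $k$ observed coordinates. For $2\le k\le M/2$ we prove
$$\kappa^*-1\asymp\sqrt{k\min\{k,\log(eM/k)\}/M}.$$
For $k=M-r\ge M/2$ we prove that $\kappa^*$ has order $\min\{M^2/r,(M/r)^4\}$, up to a logarithmic factor when $r>M^{2/3}$. The proofs also determine, up to the square root of a logarithm, how far a locally positive semidefinite matrix can be from the positive semidefinite cone. For fixed $k/M\ge1/2$ and large $M$, the exponent of $1-k/M$ in that distance is $7/2$, where the earlier upper bound had $3/2$.

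## 1 Introduction

Many large systems are driven by small encounters. Two molecules bind, one person infects another, or a vehicle moves to the next road link. A model built from such events is easy to inspect because each event concerns only a few variables. Before fitting one, it is useful to know which population dynamics it can express. Any drift can be assembled one coordinate at a time. Noise is harder, because every event that creates a correlation also creates variance, and no other event can cancel that variance.

In this paper, we determine how much anisotropy local events can always reproduce. Our starting point is Theorem 1 of Shen et al. [11], whose proof proposes to build a diffusion from events on one or two populations. We show that such events suffice in the worst case only up to condition number $1+\Theta(M^{-1/2})$. For a fixed condition number $1+\varepsilon\le2$ and $M\to\infty$, events that change a fraction $\Theta(\varepsilon^2/\log(e/\varepsilon))$ of the coordinates are necessary and sufficient. For a fixed large condition number $\kappa$ and $M\to\infty$, the fraction that every event can leave unchanged lies between $c\kappa^{-1/4}$ and $C(\log\kappa/\kappa)^{1/4}$. The impossibility results hold for all rates, including mass-action rates and rates driven by hidden populations. The constructions use general Lipschitz rates.

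One line of earlier work decomposes covariance matrices along integer directions. Motzkin and Wasow [10] showed that finitely many directions serve all matrices of bounded condition number, and Tropp [13] bounded the size of their entries. In comparison, we bound the number of nonzero entries.

Another line studies factor width [4] and its dual notion, local positive semidefiniteness. Blekherman, Dey, Molinaro and Sun [2] bounded the distance from locally positive semidefinite matrices to the positive semidefinite cone, and asked for better bounds as a function of $k/M$. They, and Song and Parrilo [12], used random matrices to show that sparse approximations remain inaccurate when $k$ is proportional to $M$. The strongest general tool we know in the positive direction is the hyperbolic relaxation of Blekherman, Dey, Shu and Sun [3], which Johnston et al. [8] turned into a spectral test for factor width. Acevedo et al. [1] study the non-convexity of the underlying set of spectra. In comparison, our guarantees exceed what the hyperbolic relaxation can certify by unbounded factors, at both ends of the range of $k$.

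Our proofs borrow several ideas. The two-stage sampling in Theorem 2 is inspired by dependent random choice [7] and the logarithmic calculus for Sidorenko's inequality [9]. Theorem 3 combines the unbiased sparsification of [2] with a planar pigeonhole argument. The hard examples adapt standard random constructions, namely matrices with small sparse eigenvalues [2, 12] and erasure-robust frames [6, 14]. The main new work lies in Theorems 2 and 3, which show that these examples are optimal or nearly so.

## 2 Local Event Representation of Diffusions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\langle A,B\rangle=\operatorname{tr}AB$. A symmetric matrix has positive and negative parts $A=A_+-A_-$. A vector is *$k$-sparse* if it has at most $k$ nonzero entries. The letters $c,C$ denote positive absolute constants.

An **event model** has finitely many jump vectors $s_v\in\mathbb R^M$, independent Brownian motions $B^v$, and dynamics
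$$dx_t=\sum_v s_v\Big(h_v(t)\,dt+\sqrt{h_v(t)}\,dB^v_t\Big).\tag{1}$$
The rates $h_v$ are any nonnegative, progressively measurable, locally integrable processes. The model is *$k$-local* if every $s_v$ is $k$-sparse. It *represents* a diffusion if $x$ has the law of that diffusion. Locality refers to the observed coordinates, and hidden populations may act through the rates. In [11], each coordinate is a scaled difference of two populations, so the construction there is 2-local.

A matrix has **factor width** at most $k$ if it is a sum of matrices $ss^\top$ with $s$ being $k$-sparse. These matrices form a closed convex cone $\mathcal F_k$. The instantaneous covariance $\sum_vh_vs_vs_v^\top$ of a $k$-local model lies in $\mathcal F_k$.

A symmetric matrix $A$ is **$k$-locally positive semidefinite** ($k$-locally PSD) if $s^\top As\ge0$ for all $k$-sparse $s$. These matrices form the dual cone of $\mathcal F_k$. By Cauchy–Schwarz, $kI-\mathbf 1\mathbf 1^\top$ is an example.

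For instance, take $M=3$, zero drift and $\Sigma=I+2\cdot\mathbf 1\mathbf 1^\top$. This diffusion satisfies the hypotheses of [11, Theorem 1]. However, $\langle 2I-\mathbf 1\mathbf 1^\top,\Sigma\rangle=-3$, so no 2-local model represents it. The construction in [11] omits the variance that its pair events add to the diagonal.

## 3 Methodology

In this section, we define the threshold and state the main theorem. We then prove the two results that give its lower bounds.

### 3.1 Problem Definition

Let $\mathcal D(M,\kappa)$ be the class of diffusions
$$dx_t=\mu(x_t)\,dt+\Sigma(x_t)^{1/2}dB_t$$
on $\mathbb R^M$ such that $\mu$ is bounded and Lipschitz, $\Sigma$ is Lipschitz, and $I\preceq\Sigma(x)\preceq\kappa I$. For $2\le k\le M-1$, let $\kappa^*(M,k)$ be the supremum of those $\kappa$ for which every member of $\mathcal D(M,\kappa)$ has a $k$-local representation. Throughout, we set
$$r=M-k,\qquad \eta=\frac rM,\qquad \ell=\log\frac{eM}{k},\qquad \varphi=\sqrt{\frac{k\min\{k,\ell\}}{M}}\le1 .$$

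**Theorem 1.** *Let $2\le k\le M-1$.*

*(a) If $k\le M/2$, then*
$$1+\varphi/12\ \le\ \kappa^*(M,k)\ \le\ 1+C\varphi .$$
*For $\kappa\le1+\varphi/12$, the jumps can be taken to be $s/\Omega$, where $\Omega$ is a population scale, $s\in\mathbb Z^M$ and $\|s\|_1\le k$.*

*(b) If $k\ge M/2$, then*
$$c\min\Big\{\frac{M^2}{r},\ \frac{1}{\eta^{4}}\Big\}\ \le\ \kappa^*(M,k)\ \le\ C\min\Big\{\frac{M^2}{r},\ \frac{\log(e/\eta)}{\eta^{4}}\Big\}.$$
*In particular, $\kappa^*(M,k)\asymp M^2/r$ if also $r\le M^{2/3}$.*

*Proof sketch.* Lemma 1 turns the problem into one about matrices. The lower bound in (a) comes from a random event with a prescribed second moment (Theorem 2). The lower bound in (b) holds because only one negative eigenvalue of a locally PSD matrix can be large (Theorem 3). The upper bounds come from $kI-\mathbf 1\mathbf 1^\top$ and Lemma 2. The supplementary material gives the full proof. ∎

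**Lemma 1.** *The threshold $\kappa^*(M,k)$ is the largest $\kappa$ such that $\mathcal F_k$ contains every positive definite matrix of condition number at most $\kappa$. Equivalently,*
$$\kappa^*(M,k)=\inf\Big\{\frac{\operatorname{tr}A_+}{\operatorname{tr}A_-}:\ A\text{ is $k$-locally PSD and }A_-\neq0\Big\}.\tag{2}$$
*Moreover, suppose that $\{\Sigma: I\preceq\Sigma\preceq\kappa I\}$ lies in the interior of the cone generated by finitely many matrices $s_vs_v^\top$. Then each member of $\mathcal D(M,\kappa)$ is represented with jumps $\pm s_v/\Omega$ and Lipschitz rates, for all large $\Omega$.*

### 3.2 Building Local Events for Nearly Isotropic Noise

The following theorem builds an event from two groups of $n$ individuals. The first group consists of noisy observations of a latent individual. The second group is drawn from the resulting posterior distribution. All $n^2$ pairs across the groups then carry the desired correlation, while the event contains only $2n$ individuals.

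**Theorem 2.** *Let $n\ge1$ be an integer, and let $\rho>0$ satisfy*
$$\rho\le\frac{n}{4\sqrt M}\qquad\text{and}\qquad\rho\, e^{6\rho^2M/n}\le1 .$$
*Then every symmetric $\Sigma$ with $\|\Sigma-I\|\le\rho/2$ is a nonnegative combination of matrices $ss^\top$ with $s\in\mathbb Z^M$ and $\|s\|_1\le2n$.*

*Proof.* Let $\mathcal C$ be the cone of these combinations. It is finitely generated, hence closed. Fix a symmetric $G$ with $\|G\|\le1$, and put $\theta=\rho/n$ and $\alpha=\theta\sqrt M\le1/4$. We write $\operatorname{Av}$ for a uniform average.

*Step 1: a kernel on signed individuals.* Put $a=M\theta G$, so that $\operatorname{Av}_ja_{ij}^2\le\alpha^2$ for each $i$. Let $m_i=\operatorname{Av}_j|a_{ij}|\in[0,\alpha]$ and $\bar m=\operatorname{Av}_im_i$. Define
$$\gamma_{ij}=|a_{ij}|-m_i-m_j+\bar m .$$
The matrix $\gamma$ is symmetric. Its $i$th row is the centered version of $j\mapsto|a_{ij}|-m_j$. Hence
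$$\operatorname{Av}_j\gamma_{ij}=0,\qquad\operatorname{Av}_j\gamma_{ij}^2\le\operatorname{Av}_j(a_{ij}^2+m_j^2)\le2\alpha^2 .$$
On the set $U=\{\pm e_1,\dots,\pm e_M\}$, define the symmetric kernel
$$W(\sigma e_i,\tau e_j)=1+\gamma_{ij}+\sigma\tau a_{ij},\qquad\sigma,\tau\in\{\pm1\}.$$
We have $W\ge1-2\alpha\ge1/2$. For every $u\in U$,
$$\operatorname{Av}_yW(u,y)=1,\qquad\operatorname{Av}_y\big(W(u,y)-1\big)^2\le3\alpha^2.\tag{3}$$

*Step 2: a random event.* Draw $y$ uniformly from $U$. Given $y$, draw $u_1,\dots,u_n$ independently with density $W(\cdot,y)$ relative to the uniform law. Write
$$\mathbf u=(u_1,\dots,u_n),\qquad L(\mathbf u,y)=\prod_{b=1}^nW(u_b,y),\qquad\bar L(\mathbf u)=\operatorname{Av}_yL(\mathbf u,y).$$
Given $\mathbf u$, draw $y_1,\dots,y_n$ independently from the posterior density $L(\mathbf u,\cdot)/\bar L(\mathbf u)$. Set
$$s=u_1+\dots+u_n+y_1+\dots+y_n .$$
Then $s\in\mathbb Z^M$ and $\|s\|_1\le2n$, so $\mathbf E\,ss^\top\in\mathcal C$.

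Each pair $(\mathbf u,y_b)$ has the law of $(\mathbf u,y)$. Each $u_b$ and each $y_b$ is uniform on $U$, with second moment $I/M$. Also $\mathbf E[u_b\mid y]=\theta Gy$. It follows that $\mathbf E\,u_by_{b'}^\top=\theta G/M$ for all $b,b'$, and that $\mathbf E\,u_bu_{b'}^\top=\theta^2G^2/M$ for $b\ne b'$.

Let $\hat y=\mathbf E[y\mid\mathbf u]$ and $R=M\,\mathbf E\,\hat y\hat y^\top$. Then $\mathbf E\,y_by_{b'}^\top=R/M$ for $b\neq b'$. Adding all the terms gives
$$\frac M{2n}\,\mathbf E\,ss^\top=I+\rho G+\frac{n-1}{2}\big(\theta^2G^2+R\big).\tag{4}$$

*Step 3: the posterior term is small.* We have $\log(1+z)\ge z-z^2$ for $z\ge-1/2$. Jensen's inequality and (3) therefore give, for every $\mathbf u$,
$$\bar L(\mathbf u)\ge\exp\Big(\sum_b\operatorname{Av}_y\log W(u_b,y)\Big)\ge e^{-3n\alpha^2}.$$
Fix a unit vector $w$ and put $f(\mathbf u)=\operatorname{Av}_y\,(w^\top y)L(\mathbf u,y)$. Since $\mathbf u$ has density $\bar L$,
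$$w^\top Rw=M\operatorname{Av}_{\mathbf u}\frac{f(\mathbf u)^2}{\bar L(\mathbf u)}\le Me^{3n\alpha^2}\operatorname{Av}_{\mathbf u}f(\mathbf u)^2.\tag{5}$$
To evaluate the last average, note that
$$\operatorname{Av}_uW(u,\tau e_j)\,W(u,\tau'e_l)=K_{jl}+\tau\tau'B_{jl},$$
where $K_{jl}=\operatorname{Av}_i(1+\gamma_{ij})(1+\gamma_{il})$ and $B=\alpha^2G^2$. Here $K\succeq0$, $K_{jj}\le1+2\alpha^2$ and $0\preceq B\preceq\alpha^2I$.

Expand $f^2$ and average over the signs $\tau,\tau'$. Only odd powers of $B$ survive. With $\circ$ denoting the entrywise product,
$$\operatorname{Av}_{\mathbf u}f^2=\frac1{M^2}\sum_{q\text{ odd}}\binom nq\,w^\top\big(K^{\circ(n-q)}\circ B^{\circ q}\big)w .$$
By the Schur product theorem, $Q=K^{\circ(n-q)}\circ B^{\circ(q-1)}$ is PSD, and
$$Q\circ B\preceq Q\circ(\alpha^2I)\preceq(1+2\alpha^2)^{n-q}\alpha^{2q}I .$$
Summing over all $q\ge1$ yields
$$M^2\operatorname{Av}_{\mathbf u}f^2\le(1+3\alpha^2)^n-(1+2\alpha^2)^n\le n\alpha^2e^{3n\alpha^2}.$$
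By (5), $\|R\|\le n\theta^2e^{6n\alpha^2}$. Since $n\alpha^2=\rho^2M/n$, the last term of (4) has norm at most
$$\tfrac12(n-1)(n+1)\theta^2e^{6n\alpha^2}\le\tfrac12\rho^2e^{6\rho^2M/n}\le\rho/2 .$$

*Step 4: removing the error.* We have shown that for each symmetric $G$ with $\|G\|\le1$, there is a symmetric $G'$ with $\|G'\|\le1$ and $I+\rho G-\frac\rho2G'\in\mathcal C$. Set $G_0=2(\Sigma-I)/\rho$ and $G_{t+1}=G_t'$. The following series telescopes:
$$\sum_{t\ge0}2^{-t-1}\Big(I+\rho G_t-\frac\rho2G_{t+1}\Big)=I+\frac\rho2G_0=\Sigma .$$
As $\mathcal C$ is closed, $\Sigma\in\mathcal C$. ∎

### 3.3 Limits for Strongly Anisotropic Noise

When $k$ is close to $M$, we work with the dual formula (2). The most negative eigenvalue of a locally PSD matrix can have order $\eta$ times the average diagonal entry. The next theorem shows that all the other negative eigenvalues are at most of order $\eta^3$ on that scale. The bound on $\lambda_2$ is the new part; the other two assertions are from [2, 3].

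**Theorem 3.** *Let $\max\{2,M/2\}\le k\le M-1$. Let $A$ be $k$-locally PSD and put $t=\operatorname{tr}A/M$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $A_-$. Then*
$$\lambda_1\le4\eta t,\qquad\lambda_2\le2^{15}\eta^3t,\qquad\lambda_{r+1}=0 .$$

*Proof.* Every subspace of dimension $r+1$ contains a nonzero vector with $r$ zero coordinates. Hence $\lambda_{r+1}=0$.

Corollary 1 of [3] states that $\lambda_1\le rt/(k-1)$ for every $k$-locally PSD matrix with $k\ge2$. Since $k-1\ge M/4$, this gives $\lambda_1\le4\eta t$. It also gives the bound on $\lambda_2$ when $\eta>1/4$.

Now let $\eta\le1/4$ and $\lambda_2>0$. Choose orthonormal eigenvectors $w,w'$ of $A$ for $-\lambda_1,-\lambda_2$. Put $p_i=(w_i,w_i')\in\mathbb R^2$, so that $\sum_i|p_i|^2=2$. Call an index $i$ *good* if $|p_i|^2\le8/M$ and $A_{ii}\le4t$. The diagonal of $A$ is nonnegative, so at least $M/2$ indices are good by Markov's inequality.

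Divide the directions of lines in the plane into $m=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$ arcs of length $\pi/m$. Assign each $p_i$ to the arc containing its direction, and assign zero vectors arbitrarily. Some arc receives at least $M/(2m)\ge2r$ good indices. Let $T$ consist of $2r$ of them.

Let $(b,b')$ be a unit vector perpendicular to the midpoint of that arc, and put $v=bw+b'w'$. Then $v^\top Av\le-\lambda_2$, and for $i\in T$,
$$v_i^2\le\frac8M\Big(\frac{\pi}{2m}\Big)^2\le\frac{128\pi^2\eta^2}{M}.$$

Split $T$ into $r$ pairs $(i,j)$. With independent uniform signs $\xi_{ij}$, define
$$s=v+\sum_{(i,j)}\xi_{ij}(v_ie_i-v_je_j).$$
In each pair, one coordinate of $s$ vanishes. Thus $s$ is always $k$-sparse. Since $A$ is nonnegative on $v_ie_i+v_je_j$, the parallelogram law gives
$$(v_ie_i-v_je_j)^\top A(v_ie_i-v_je_j)\le2A_{ii}v_i^2+2A_{jj}v_j^2 .$$
Consequently,
$$0\le\mathbf E\,s^\top As\le-\lambda_2+2\sum_{i\in T}A_{ii}v_i^2\le-\lambda_2+2048\pi^2\eta^3t .$$
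Finally, $2048\pi^2<2^{15}$. ∎

Theorem 3 also addresses the question of [2]. Let $\operatorname{dist}(M,k)$ be the largest Frobenius distance from the PSD cone of a $k$-locally PSD matrix with Frobenius norm one. For $k\ge M/2$, the upper bounds in [2, 3] have order $\eta^{3/2}$.

**Corollary 1.** *For $\max\{2,M/2\}\le k\le M-1$,*
$$c\Big(\frac{\eta}{\sqrt M}+\frac{\eta^{7/2}}{\sqrt{\log(e/\eta)}}\Big)\le\operatorname{dist}(M,k)\le C\Big(\frac{\eta}{\sqrt M}+\eta^{7/2}\Big).$$

The next lemma supplies the hard examples for Theorem 1 and Corollary 1.

**Lemma 2.** *Let $2\le k\le M-1$.*

*(a) There is a symmetric $G$ with zero diagonal such that $\|G\|\le1$, $\|G\|_F^2\ge M/200$, and $|s^\top Gs|\le\varphi|s|^2$ for all $k$-sparse $s$.*

*(b) Let $\beta=\eta^3/(36e^6)$. There is an orthogonal projection $P$ of rank $d\ge r/(12\log(e/\eta))$ such that $(1-\beta)I-P$ is $k$-locally PSD.*

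## 4 Comparisons

In this section, we compare Theorem 1 with the earlier spectral method. We then express the obstruction in the error measure used by [11].

### 4.1 Comparison with the hyperbolic relaxation

The method of [3, 8] replaces the spectra in (2) by all vectors whose first $k$ elementary symmetric polynomials are nonnegative. Table 1 lists the most that this replacement can certify.

| Regime | Quantity | Hyperbolic relaxation | Theorem 1 |
|---|---|---|---|
| $2\le k\le\ell$ | $\kappa^*-1$ | $O(\sqrt{k/M})$ | $\Theta(k/\sqrt M)$ |
| $\ell\le k\le M/2$ | $\kappa^*-1$ | $O(\sqrt{k/M})$ | $\Theta(\sqrt{k\ell/M})$ |
| $M^{2/3}<r\le M/2$ | $\kappa^*$ | $O(M^2/r^2)$ | $M^4/r^4$, up to $O(\log(eM/r))$ |
| $r\le\min\{M^{2/3},M/2\}$ | $\kappa^*$ | $O(M^2/r^2)$ | $\Theta(M^2/r)$ |

*Table 1: Guaranteed condition numbers. The third column is proved in the supplementary material, for even $M$ and $k\le M/256$ in the first two rows and for even $r$ in the last two.*

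### 4.2 Evaluating the error of local models

The experiments in [11] measure the Kullback–Leibler divergence per time step. Given the full current state, one Euler step of (1) is Gaussian with covariance $\Gamma\Delta t$ for some $\Gamma\in\mathcal F_k$. We consider the divergence of this step from the corresponding step of the target.

**Corollary 2.** *Let $2\le k\le M-1$ and $0<\varepsilon\le1/2$. There is a driftless diffusion with constant covariance, of condition number at most $(1+\varepsilon)/(1-\varepsilon)$, with the following properties. The independent birth–death model with zero drift and $\Gamma=I$ has one-step divergence $D\ge\varepsilon^2M/1600$. Every $k$-local model, in every state, has one-step divergence at least $(1-1600\varphi/\varepsilon)D$.*

Thus, for fixed $\varepsilon$ and $k=o(M)$, local interactions remove only a vanishing fraction of the error made by a model with no interactions. This holds however many events are used.

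## 5 Conclusions

We determined the anisotropy that $k$-local events can always represent, up to constant factors when $k\le M/2$ or $M-k\le M^{2/3}$. In the remaining range, our bounds differ by a factor of order $\log(eM/(M-k))$, which we have not been able to remove. We do not claim that the constructions can be realized with mass-action rates. The limitations apply to all rates, and they already occur for Brownian motions with constant covariance.

## Broader Impact

This work is theoretical. It shows that a local event model can miss correlations in population data even with unlimited data and perfect optimization. Practitioners should check the residual covariance before reading learned events as mechanisms.

## Supplementary Material

### Proof of Lemma 1

Put $\mathcal K_\kappa=\{\Sigma:I\preceq\Sigma\preceq\kappa I\}$, and let $\kappa_0$ be the infimum in (2). For symmetric $A$,
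$$\min_{\Sigma\in\mathcal K_\kappa}\langle A,\Sigma\rangle=\operatorname{tr}A_+-\kappa\operatorname{tr}A_-,$$
as also used in [13]. By conic duality, $\mathcal K_\kappa\subset\mathcal F_k$ exactly when $\kappa\le\kappa_0$.

Suppose that $\kappa>\kappa_0$, and choose $\Sigma\in\mathcal K_\kappa\setminus\mathcal F_k$. If a $k$-local model represented $\Sigma^{1/2}B_t$, its quadratic variation at time one would give
$$\Sigma=\sum_v\Big(\int_0^1h_v\,dt\Big)s_vs_v^\top\in\mathcal F_k .$$
This is a contradiction, so $\kappa^*\le\kappa_0$.

Next we prove the last assertion of the lemma, in the manner of [10]. The linear map $w\mapsto\sum_vw_vs_vs_v^\top$ is onto the symmetric matrices, so it has a linear right inverse $J$. Each $\Sigma_0\in\mathcal K_\kappa$ has a strictly positive preimage $w^0$, because $\Sigma_0-\delta\sum_vs_vs_v^\top$ stays in the cone for small $\delta>0$. For $\Sigma$ near $\Sigma_0$, the vector $w^0+J(\Sigma-\Sigma_0)$ is a positive preimage of $\Sigma$. A partition of unity now gives smooth functions $w_v$, bounded below by a positive constant on $\mathcal K_\kappa$, such that
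$$\Sigma=\sum_vw_v(\Sigma)s_vs_v^\top .$$

The vectors $s_v$ span $\mathbb R^M$, so there are linear functionals $b_v$ with $\mu=\sum_vb_v(\mu)s_v$. Give the jumps $\pm s_v/\Omega$ the rates
$$h_v^\pm(x)=\tfrac12\Omega^2w_v(\Sigma(x))\pm\tfrac12\Omega\,b_v(\mu(x)).$$
The drift is bounded, so for large $\Omega$ these rates are bounded below by a positive constant. They and their square roots are then Lipschitz. The resulting equation (1) has drift $\mu$ and covariance $\Sigma$. By uniqueness in law, it represents the target.

Finally, suppose that $\kappa<\kappa_0$. Then $\mathcal K_\kappa$ lies in the interior of $\mathcal F_k$. The convex cone generated by $ss^\top$ for integer $k$-sparse $s$ is dense in $\mathcal F_k$, so it has the same interior. Each point of $\mathcal K_\kappa$ is thus interior to a simplex in that cone, and hence to a finitely generated subcone. By compactness, one finite set of vectors serves all of $\mathcal K_\kappa$. The construction above gives $\kappa^*\ge\kappa_0$. ∎

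### Proof of Lemma 2

(a) Let $H$ be symmetric, with zero diagonal and independent uniform signs above the diagonal. For a unit vector $s$, Hoeffding's inequality gives $\Pr(|s^\top Hs|>z)\le2e^{-z^2/4}$.

On each support of size $k$, take a $1/4$-net of the unit sphere with at most $9^k$ points. The norm of the corresponding principal submatrix is at most twice the maximum of $|s^\top Hs|$ on the net. Together, the nets have at most $(9eM/k)^k\le e^{3.2k\ell}$ points.

Take $z=5\sqrt{k\ell}$. With probability at least $1-2e^{-3k\ell}>1/2$, every principal submatrix of size $k$ has norm at most $10\sqrt{k\ell}$. The same argument with $M$ in place of $k$ gives $\|H\|\le10\sqrt M$ with probability greater than $1/2$. Fix an $H$ with both properties.

Every principal submatrix of size $k$ also has norm at most $k$. Hence $G=H/(10\sqrt M)$ satisfies the two norm bounds, and $\|G\|_F^2=(M-1)/100\ge M/200$.

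(b) It suffices to find a subspace $E$ of the stated dimension such that
$$\sum_{i\in T}v_i^2\ge\beta\quad\text{for all unit }v\in E\text{ and all }T\text{ with }|T|=r.\tag{6}$$
Indeed, let $P$ project onto $E$. A $k$-sparse unit vector $s$ vanishes on some such $T$. Hence $|Ps|=\max_{v\in E,\,|v|=1}v^\top s\le\sqrt{1-\beta}$, which is the claim.

Put $\ell'=\log(e/\eta)$. If $r<6\ell'$, take $E=\operatorname{span}(\mathbf 1)$. The sum in (6) is then $\eta\ge\beta$.

Otherwise, let $d=\lfloor r/(6\ell')\rfloor\ge r/(12\ell')$, and let $Z$ be an $M\times d$ standard Gaussian matrix. The bound $\Pr(\|Z\|>\sqrt M+\sqrt d+z)\le e^{-z^2/2}$ from [5] shows that $\|Z\|\le3\sqrt M$, except with probability at most $e^{-M/2}$.

Let $Z_T$ consist of the rows indexed by $T$. For a fixed unit vector $y$, the chi-square Chernoff bound gives $\Pr(|Z_Ty|\le z\sqrt r)\le(z\sqrt e)^r$. Take $z=e^{-3}\eta$, so that $z\sqrt r=6\sqrt{\beta M}$. There are at most $(e/\eta)^r$ sets $T$. Therefore
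$$\Pr\Big(\min_T|Z_Ty|\le6\sqrt{\beta M}\Big)\le e^{-3r/2}.$$

The unit sphere of $\mathbb R^d$ has a $\sqrt\beta$-net of size at most
$$(3/\sqrt\beta)^d=(18e^3\eta^{-3/2})^d\le e^{6\ell'd}\le e^r .$$
Since $r\ge6$, we have $e^{-r/2}+e^{-M/2}<1$. So some $Z$ satisfies $\|Z\|\le3\sqrt M$ and $|Z_Ty|>6\sqrt{\beta M}$ for all $T$ and all net points $y$. By approximation, $|Z_Ty|\ge3\sqrt{\beta M}$ for every unit $y$. The range of $Z$ has dimension $d$ and satisfies (6). ∎

### Proof of Theorem 1

We begin with (b). For every $k$-locally PSD matrix $A$, Theorem 3 gives
$$\operatorname{tr}A_-\le\lambda_1+r\lambda_2\le\Big(\frac{4r}{M^2}+2^{15}\eta^4\Big)\operatorname{tr}A .$$
Since $\operatorname{tr}A\le\operatorname{tr}A_+$, the lower bound follows from (2).

For the upper bound, insert two matrices into (2). The matrix $kI-\mathbf 1\mathbf 1^\top$ has ratio $k(M-1)/r\le M^2/r$. The matrix of Lemma 2(b) has ratio at most $M/(\beta d)\le C\eta^{-4}\log(e/\eta)$. If $r\le M^{2/3}$, then $M^2/r\le\eta^{-4}$, so both minima in (b) equal $M^2/r$.

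For the lower bound in (a), apply Theorem 2 with $n=\lfloor k/2\rfloor\ge k/3$ and $\rho=\varphi/12$. Its first hypothesis holds because $\varphi\le k/\sqrt M$. For the second, $\varphi^2\le k\ell/M=\ell e^{1-\ell}$ gives $6\rho^2M/n\le\ell/8$. Hence
$$\rho\,e^{6\rho^2M/n}\le\tfrac1{12}\sqrt{e\ell}\,e^{-3\ell/8}\le\tfrac1{12}\sqrt{e\ell}\,e^{-\ell/4}\le\tfrac{\sqrt2}{12}<1 .$$
By rescaling, the cone of Theorem 2 contains every positive definite matrix of condition number at most $(1+\rho/2)/(1-\rho/2)$. This exceeds $1+\rho$, so $\mathcal K_{1+\rho}$ lies in the interior of that cone. Lemma 1 gives the lower bound and the assertion about integer jumps.

For the upper bound in (a), take $G$ from Lemma 2(a). The matrix $\varphi I+G$ is $k$-locally PSD, and
$$\langle\varphi I+G,\ I-\varepsilon G\rangle\le M(\varphi-\varepsilon/200).$$
Thus $I-\varepsilon G\notin\mathcal F_k$ whenever $\varepsilon>200\varphi$. If $\varphi\le1/400$, it follows that
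$$\kappa^*\le\frac{1+200\varphi}{1-200\varphi}\le1+800\varphi .$$
If $\varphi>1/400$, monotonicity in $k$ and part (b) give $\kappa^*(M,k)\le\kappa^*(M,\lceil M/2\rceil)\le C\le1+400C\varphi$. ∎

### Proof of Corollary 1

The Frobenius distance from $A$ to the PSD cone is $\|A_-\|_F\le\lambda_1+\sqrt r\,\lambda_2$. Since $\operatorname{tr}A/M\le\|A\|_F/\sqrt M$, Theorem 3 gives the upper bound.

As in [2], the matrix $kI-\mathbf 1\mathbf 1^\top$ has $\|A_-\|_F/\|A\|_F\ge r/M^{3/2}=\eta/\sqrt M$. For the matrix of Lemma 2(b), this ratio is at least $\beta\sqrt{d/M}\ge c\,\eta^{7/2}/\sqrt{\log(e/\eta)}$. The larger of the two ratios gives the lower bound. ∎

### Proof of Corollary 2

Take $G$ from Lemma 2(a), and let the target covariance be $(I+\varepsilon G)^{-1}$. We have $\operatorname{tr}G=0$, and $z-\log(1+z)\ge z^2/4$ for $|z|\le1/2$. So the divergence at $\Gamma=I$ is
$$D=-\tfrac12\log\det(I+\varepsilon G)\ge\varepsilon^2\|G\|_F^2/8\ge\varepsilon^2M/1600 .$$

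A nonzero mean only increases the divergence, and a singular $\Gamma$ makes it infinite. For nonsingular $\Gamma\in\mathcal F_k$, we have $\langle G,\Gamma\rangle\ge-\varphi\operatorname{tr}\Gamma$. The divergence is therefore at least
$$D+\tfrac12\big[(1-\varepsilon\varphi)\operatorname{tr}\Gamma-M-\log\det\Gamma\big]\ \ge\ D+\tfrac M2\log(1-\varepsilon\varphi)\ \ge\ D-\varepsilon\varphi M .$$
The first inequality minimizes over each eigenvalue of $\Gamma$. Finally, $\varepsilon\varphi M\le1600(\varphi/\varepsilon)D$. ∎

### Limits of the Hyperbolic Relaxation

We verify the third column of Table 1. Consider the vector with $M-d$ entries equal to $1$ and $d$ entries equal to $-\delta$, where $0<\delta<1$. The ratio of its positive part to its negative part is $(M-d)/(\delta d)$. Its elementary symmetric polynomials $E_j$ are the coefficients of $(1+z)^{M-d}(1-\delta z)^d$. Differentiating this product gives
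$$(j+1)E_{j+1}=b_jE_j-\delta(M-j+1)E_{j-1},\qquad b_j=M-(1+\delta)d-(1-\delta)j .$$
Suppose that $b_j>0$ and $b_j^2\ge4\delta j(M-j+1)$ for all $0\le j<k$. Since $b_j$ is decreasing, induction gives $(j+1)E_{j+1}\ge b_jE_j/2>0$ for these $j$. The vector then belongs to the relaxation.

For even $M$ and $k\le M/256$, take $d=M/2$ and $\delta=1-8\sqrt{k/M}\ge1/2$. Then $b_j\ge(1-\delta)M/4=2\sqrt{kM}$, so the condition holds. The ratio is $1/\delta\le1+16\sqrt{k/M}$.

For even $r$, take $d=r/2$ and $\delta=\eta/128$. Then $b_j\ge(M-j)/4$, and
$$b_j^2\ge r(M-j)/16=8\delta M(M-j)\ge4\delta j(M-j+1).$$
The ratio is at most $256M^2/r^2$. ∎
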